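# A short proof of the estimation bound for node-level learning from a single graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When a node predictor is trained on one large graph, its empirical risk is an average of dependent terms. Keriven and Viegas (2026) bound the resulting estimation error on latent position random graphs. Their proof uses one variable per node and one per pair of nodes, and relies on a generalized McDiarmid inequality.

In this work, we give a shorter, self-contained proof by vertex exposure. It uses $n$ variables and one stability constant, and it treats all the edge models and losses together. The edge terms disappear from the bound, which improves the rate on sparse graphs. The printed theorem is false in its full generality, so it also needs a correction. We obtain its conclusion, in a stronger form, when stability holds between all pairs of good graphs. When stability holds only for one-node changes, we obtain the same bound with the probability of a bad graph multiplied by a factor of order $n$. No smaller power of $n$ suffices.

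## 1. Introduction

Generalization bounds usually start from independent samples. In **inductive node-level learning from a single graph**, the samples are the nodes, and each prediction may depend on all of them. Keriven and Viegas (2026), hereafter [KV], split the excess risk of this problem into transferability, approximation and estimation errors. They derive the first two bounds directly from convergence and universality hypotheses. The third requires a concentration argument. It is the subject of their main quantitative result, *Estimation error through covering numbers* [KV, Sec. 3.3.3], and of this paper.

The proof in [KV] writes the empirical risk as a function of $n+n(n-1)/2$ independent variables. It tracks three kinds of perturbation and distinguishes two edge models and two losses. It then invokes an inequality of Combes (2015), which is itself built on that of McDiarmid (1989).

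Our starting point is that **the edges need no variables of their own**. We attach the randomness of each edge to its later endpoint. Resampling everything attached to a node still changes only one row and column of the adjacency matrix, and [KV] already assume stability under such a change. A single bounded-difference computation remains, and the inequalities of Doob and Azuma finish the proof.

**Outline.** Sec. 2 recalls the setting and the statement of [KV]. In Sec. 3 we state our bound, compare it with the printed one, and show why the latter must be corrected. Sec. 4 draws the consequence for Graph Neural Networks (GNNs) on sparse graphs. The whole proof of the main theorem is in App. A. The comparison and the counterexamples are proved in App. B.

**Related work.** Generalization of GNNs has been studied for graph-level tasks (Garg et al., 2020) and for transductive node tasks (Esser et al., 2021); see Vasileiou et al. (2025) for a survey. The framework used here and the reduction to a finite cover come from [KV]. We know of no other proof of their theorem.

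Vertex exposure is due to Shamir and Spencer (1987). Bounded differences outside a rare event have been studied by Kutin and Niyogi (2002), Combes (2015) and Warnke (2016). Our concentration lemma is closest to Warnke's typical bounded differences inequality. We borrow from it the use of conditional probabilities of the bad set to define one exceptional event for all functions. His version for changes between two good points (Thm. 9 of the arXiv version) needs a lower bound on the atoms of each variable, which continuous latent positions do not have. We avoid this by giving the function its largest possible value on the bad set.

The use of McShane's (1934) extension in the second part of our lemma is Combes' idea. It requires a Lipschitz bound between *all* pairs of good points, as in the statement of Gupta et al. (2021, App. A.1). On a general subset of a product space, this does not follow from one-coordinate bounds. This is the main reason why the theorem of [KV] needs a correction.

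## 2. Learning from a single latent position graph

**Settings.** Fix $n$. A graph $G=(A,Z)$ has a symmetric adjacency matrix $A=(a_{ij})$ and node features $z_1,\dots,z_n$. The triples $(x_i,z_i,y_i)$ of latent position, feature and label $y_i\in\mathcal Y$ are i.i.d. Given these triples, the edges are either independent, $a_{ij}\sim\mathrm{Ber}(w_n(x_i,x_j))$, or deterministic, $a_{ij}=w_n(x_i,x_j)$. All spaces are standard Borel, and all given sets and maps are Borel.

A predictor $h$ in a class $\mathcal H$ returns one value $h(G)_i$ per node, in a space with metric $d$. Its empirical risk, its expected risk and the **estimation error** of the class are

$$
\hat R(h)=\frac1n\sum_{i=1}^n\ell(h(G)_i,y_i),\qquad R_n(h)=\mathbb E\hat R(h),\qquad \mathcal E=\sup_{h\in\mathcal H}|\hat R(h)-R_n(h)|.
$$

We write $\mathcal N(\epsilon)$ for the covering number of $\mathcal H$ at radius $\epsilon$ for the metric $\sup_G\max_i d(h(G)_i,h'(G)_i)$. Here $G$ ranges over the support of the model.

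### 2.1 Assumptions

**Assumption 1 (Loss).** The loss $\ell\ge0$ is either $L_\ell$-Lipschitz in its first argument, or the square loss. In the latter case $d$ is Euclidean and $\|y\|\le D_{\mathcal Y}$ on $\mathcal Y$.

**Assumption 2 (Good graphs).** There are a set $\mathcal G$ of graphs and constants $0<c\le C$ such that, for all $h\in\mathcal H$, $i$ and $y$, the value $\ell(h(G)_i,y)$ is at most $c$ if $G\in\mathcal G$, and at most $C$ otherwise. We put $p=\mathbb P(G\notin\mathcal G)$.

Say that two graphs *differ at $k$ nodes* if there is a set $S$ of $k$ nodes such that $a_{ij}=a'_{ij}$ and $z_i=z'_i$ for all $i,j\notin S$.

**Assumption 3 (Stability).** For all $h\in\mathcal H$ and all $G,G'\in\mathcal G$ that differ at $k$ nodes,

$$
\sum_{i=1}^n d(h(G)_i,h(G')_i)\le k\Delta .
$$

Stability is **local** if this holds for $k=1$, and **global** if it holds for every $k$.

In [KV], this sum is bounded by $\Delta^A$ when one row and column of $A$ change, by $\Delta^z$ when one feature changes, and by $\Delta^a$ when one edge changes. Their proof moves from $(A,Z)$ to $(A',Z')$ through $(A',Z)$, which is tacitly taken to be good. This gives local stability with $\Delta=\Delta^A+\Delta^z$. We will never use $\Delta^a$.

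### 2.2 The bound of Keriven and Viegas

With $\Delta=\Delta^A+\Delta^z$, the constants of [KV] are:

| Loss | $D_n$ | $E_n$ | $L'$ |
|---|---|---|---|
| Lipschitz | $L_\ell\Delta+c$ | $D_n/L_\ell$ | $L_\ell$ |
| Square | $(c+D_{\mathcal Y})(\Delta+D_{\mathcal Y})$ | $D_n/(C+D_{\mathcal Y})$ | $c+D_{\mathcal Y}$ |

Let $\mathcal N=\mathcal N(E_n/\sqrt n)$. Their theorem asserts that, with probability at least $1-\delta-\mathcal Np$,

$$
\mathcal E\lesssim (D_n+nL'\Delta^a+C)\,p+(D_n+\sqrt n\,L'\Delta^a)\sqrt{\frac{\log(\mathcal N/\delta)}{n}}, \tag{1}
$$

where $\Delta^a$ is replaced by $0$ for deterministic edges.

## 3. Estimation error by vertex exposure

### 3.1 Main result

The loss enters only through two numbers. We set $(L,b)=(L_\ell,\,c)$ for a Lipschitz loss, and $(L,b)=(2\sqrt c,\ 4\sqrt c\,D_{\mathcal Y})$ for the square loss.

**Theorem 3.1 (Estimation error).** *Suppose that Ass. 1–3 hold. Take $D>0$ with $D\ge L\Delta+b$, $\delta\in(0,1)$, and $\epsilon>0$ with $\mathcal N(\epsilon)<\infty$. Put*

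$$
\kappa=1\ \text{ under global stability},\qquad \kappa=\max(1,nc/D)\ \text{ under local stability}.
$$

*Then, with probability at least $1-\delta-\kappa p$,*

$$
\mathcal E\le Cp+4L\epsilon+D\sqrt{\frac{8\log(2\mathcal N(\epsilon)/\delta)}{n}} .
$$

To compare this with (1), we make two normalizations that are implicit in [KV]. The first is $\mathcal N/\delta\ge2$, which lets the logarithm absorb constants. The second, for the square loss only, is $\sqrt c\le c+D_{\mathcal Y}$. It holds if $D_{\mathcal Y}\ge1/4$. It also holds if $\sqrt c\le c$, which [KV] use to bound the predictions by $c+D_{\mathcal Y}$.

**Corollary 3.2.** *Under these normalizations, $D=4D_n$ is admissible in Thm. 3.1. With probability at least $1-\delta-\kappa p$,*

$$
\mathcal E\le Cp+26\,D_n\sqrt{\frac{\log(\mathcal N/\delta)}{n}} . \tag{2}
$$

The bound (2) implies (1) and **contains no edge term**. Its probability is at least the printed one if stability is global, if $p=0$, or if $\mathcal N\ge\kappa$. Moreover $\kappa\le n$ for a Lipschitz loss, and for the square loss with $D_{\mathcal Y}\ge1/4$.

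### 3.2 The correction is necessary

In the remaining case, stability is only local, $p>0$ and $\mathcal N<\kappa$. Here we do not obtain the printed probability, and the next result shows that no proof can. It also shows that the tacit convention on $(A',Z)$ cannot be dropped.

**Proposition 3.3.** *There are models satisfying the printed assumptions of [KV], with $\Delta^a=\Delta^A=\Delta^z=0$ and $\mathcal N=c=C=D_n=1$, of each of the following two kinds.*

1. *For a given $\beta\in(0,1)$: local stability holds with $\Delta=0$, $n^\beta p\to0$, and $\mathcal E/(p+n^{-1/2})\to\infty$ uniformly over all outcomes.*
2. *The intermediate graphs $(A',Z)$ need not be good, $p=0$, and $\mathcal E\to1/2$ uniformly over all outcomes.*

Taking $\delta=1/2$ in the first item, (1) fails even if $\mathcal Np$ is replaced by $n^\beta\mathcal Np$. Thus **the power of $n$ in $\kappa$ is optimal**.

## 4. Application to GNNs

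Suppose that local stability holds with $L,\Delta,b,c=O(1)$ and $p\le 1/(n(n+C))$. Suppose also that $\log\mathcal N(n^{-1/2})=O(d_\Theta\log n)$, where $d_\Theta\ge1$ is the number of parameters. Apply Thm. 3.1 with $D=L\Delta+b+c$, $\epsilon=n^{-1/2}$ and $\delta=1/n$. Then $\kappa\le n$, so with probability at least $1-2/n$,

$$
\mathcal E=O\Big(\sqrt{d_\Theta\log n/n}\Big).
$$

Estimates of this form are given in [KV, Sec. 4.2 and App. C.1] for normalized sum aggregation and for GCN, with $w_n=\alpha_nw$ and $\alpha_n\gtrsim(\log n)/n$. We rely on them for this illustration only. The rate obtained there is $\sqrt{\log n}/\min(n\alpha_n,\sqrt n)$, whereas **the rate above does not depend on the sparsity**. At $\alpha_n\asymp(\log n)/n$, it replaces $1/\sqrt{\log n}$ by $\sqrt{(\log n)/n}$.

## 5. Conclusion and outlooks

A latent position graph is a function of $n$ independent variables, whether its edges are random or not. This shortens the proof of the estimation bound and removes the single-edge stability assumption.

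**Outlooks.** The transferability bound $1/\sqrt{n\alpha_n}$ of [KV] is unchanged, and it dominates our estimation bound on very sparse graphs. It is the natural term to improve next.

# Appendix

App. A proves Thm. 3.1, and App. B proves Cor. 3.2 and Prop. 3.3. The main proof uses only two textbook facts.

- **Doob (1953).** A nonnegative martingale $(q_k)$ of mean $p$ satisfies $\mathbb P(\max_kq_k\ge s)\le p/s$ for $s>0$.
- **Azuma (1967), supermartingale form.** Let $\zeta_1,\dots,\zeta_n$ be adapted to $(\mathcal F_k)$, with $|\zeta_k|\le s$ and $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]\le0$. Then $\mathbb P(\sum_k\zeta_k>t)\le e^{-t^2/(2ns^2)}$ for $t>0$.

## A. Estimation error: proofs

### A.1 Concentration on a good set

**Lemma A.1.** *Let $V=(V_1,\dots,V_n)$ have independent coordinates, and let $p=\mathbb P(V\notin\Gamma)$. Suppose that $F_1,\dots,F_N:\Gamma\to[0,c]$ change by at most $\eta>0$ between points of $\Gamma$ that differ in one coordinate. Put*

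$$
\mu_j=\mathbb E[F_j(V)\mathbf 1_{V\in\Gamma}],\qquad t=\eta\sqrt{8n\log(2N/\delta)},\qquad \kappa=\max(1,c/\eta).
$$

*Then, with probability at least $1-\delta-\kappa p$,*

$$
V\in\Gamma\quad\text{and}\quad -t\le F_j(V)-\mu_j\le t+cp\quad\text{for all }j .
$$

*If the $F_j$ are $\eta$-Lipschitz on $\Gamma$ for the Hamming distance $d_H$, the same holds with $\kappa=1$.*

*Proof.* Let $\mathcal F_k=\sigma(V_1,\dots,V_k)$ and $q_k=\mathbb P(V\notin\Gamma\mid\mathcal F_k)$. By Doob's inequality, the event $T=\{\max_{0\le k\le n}q_k<1/\kappa\}$ has probability at least $1-\kappa p$. On $T$ we have $V\in\Gamma$, because $q_n=\mathbf 1_{V\notin\Gamma}$.

Fix $j$, and extend $F_j$ to a function $F$ equal to $c$ outside $\Gamma$. If $v$ and $v'$ differ in one coordinate, then

$$
F(v)-F(v')\le\eta+c\,\mathbf 1_{v\notin\Gamma}. \tag{3}
$$

Indeed, the left side is always at most $c$. It is at most $\eta$ if both points are in $\Gamma$, and at most $0$ if $v'\notin\Gamma$.

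Let $V'$ be $V$ with its $k$-th coordinate resampled independently. The $k$-th increment of the martingale $\mathbb E[F(V)\mid\mathcal F_k]$ is $\xi_k=\mathbb E[F(V)-F(V')\mid\mathcal F_k]$. Also $\mathbb P(V'\notin\Gamma\mid\mathcal F_k)=q_{k-1}$. Applying (3) in both directions gives

$$
-\eta-c\,q_{k-1}\le\xi_k\le\eta+c\,q_k .
$$

Define $\zeta_k=\min(\xi_k,2\eta)\,\mathbf 1_{q_{k-1}<1/\kappa}$. Since $c/\kappa\le\eta$, the lower bound gives $|\zeta_k|\le2\eta$, and the upper bound gives $\zeta_k=\xi_k$ on $T$. The indicator is $\mathcal F_{k-1}$-measurable and truncation from above cannot raise a mean, so $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]\le0$. As $\sum_k\xi_k=F(V)-\mu_j-cp$, Azuma's inequality yields

$$
\mathbb P\big(T\cap\{F_j(V)-\mu_j>t+cp\}\big)\le e^{-t^2/(8n\eta^2)}=\frac{\delta}{2N}.
$$

Apply the same argument to $c-F_j$, whose extension has mean $c-\mu_j$. It bounds $\mathbb P(T\cap\{\mu_j-F_j(V)>t\})$ by $\delta/(2N)$. A union bound over these $2N$ events proves the first claim.

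For the second claim we may assume $\Gamma\neq\emptyset$. Set

$$
\bar F_j(v)=\min\Big\{c,\ \inf_{u\in\Gamma}\big[F_j(u)+\eta\,d_H(u,v)\big]\Big\}.
$$

This function is $\eta$-Lipschitz on the whole space, takes values in $[0,c]$, and equals $F_j$ on $\Gamma$. It is universally measurable, since its strict sublevel sets are projections of Borel sets. Hence $\mu_j\le\mathbb E\bar F_j(V)\le\mu_j+cp$. Apply the first claim with the whole space as good set: with probability at least $1-\delta$, we have $|\bar F_j(V)-\mathbb E\bar F_j(V)|\le t$ for all $j$. Intersecting with $\{V\in\Gamma\}$ ends the proof. ∎

### A.2 Proof of Thm. 3.1

**The loss.** Let $u,u'$ be predictions made by members of $\mathcal H$ on good graphs. For all $y,y'\in\mathcal Y$,

$$
|\ell(u,y)-\ell(u',y')|\le L\,d(u,u')+b\,\mathbf 1_{y\ne y'} . \tag{4}
$$

For a Lipschitz loss, change $u$ first, and then use that $\ell(u',\cdot)$ takes values in $[0,c]$. For the square loss, both $\|u-y\|$ and $\|u'-y'\|$ are at most $\sqrt c$. Their squares therefore differ by at most $2\sqrt c\,(\|u-u'\|+\|y-y'\|)$.

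**Vertex exposure.** Take independent uniform variables $U_{ij}\in[0,1]$ for $j\le i$, independent of the triples, and put

$$
V_i=\big(x_i,z_i,y_i,(U_{ij})_{j\le i}\big).
$$

The $V_i$ are independent. They generate the labelled graph, with $a_{ij}=a_{ji}$ equal to $\mathbf 1\{U_{ij}\le w_n(x_i,x_j)\}$ or to $w_n(x_i,x_j)$. The diagonal may instead be set to zero. In every case $a_{ij}$ depends only on $V_i$ and $V_j$. So changing $k$ coordinates of $V$ changes the graph at $k$ nodes, and changes at most $k$ labels.

Let $\Gamma$ be the set of values of $V$ whose graph lies in $\mathcal G$ and in the support of the model. Then $\mathbb P(V\notin\Gamma)=p$. View $\hat R(h)$ as a function $F_h:\Gamma\to[0,c]$. By (4) and Ass. 3, if $v,v'\in\Gamma$ differ in $k$ coordinates, then

$$
|F_h(v)-F_h(v')|\le\frac{Lk\Delta+kb}{n}\le k\,\frac Dn .
$$

This holds for $k=1$ under local stability, and for all $k$ under global stability.

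**Covering.** Choose a member $h_j$ of $\mathcal H$ in each ball of a minimal $\epsilon$-cover, and apply Lemma A.1 to the $F_{h_j}$ with $\eta=D/n$. This gives the stated $\kappa$, and $t=D\sqrt{8\log(2\mathcal N(\epsilon)/\delta)/n}$.

Every $h\in\mathcal H$ is within $2\epsilon$ of some $h_j$, so (4) gives $|F_h-F_{h_j}|\le2L\epsilon$ on $\Gamma$. Write $\mu_h=\mathbb E[\hat R(h)\mathbf 1_{V\in\Gamma}]$, so that also $|\mu_h-\mu_{h_j}|\le 2L\epsilon$. On the event of the lemma, for all $h\in\mathcal H$,

$$
-t-4L\epsilon\le\hat R(h)-\mu_h\le t+4L\epsilon+cp .
$$

Finally, Ass. 2 gives $0\le R_n(h)-\mu_h\le Cp$ and $c\le C$. Hence $\mathcal E\le t+4L\epsilon+Cp$. ∎

## B. Comparison with the printed statement: proofs

### B.1 Proof of Cor. 3.2

For a Lipschitz loss, $L\Delta+b=D_n$ and $LE_n=D_n$. For the square loss, $\sqrt c\le c+D_{\mathcal Y}\le C+D_{\mathcal Y}$ gives

$$
L\Delta+b=2\sqrt c\,(\Delta+2D_{\mathcal Y})\le4D_n,\qquad LE_n=\frac{2\sqrt c\,D_n}{C+D_{\mathcal Y}}\le2D_n .
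$$

Apply Thm. 3.1 with $D=4D_n$ and $\epsilon=E_n/\sqrt n$. Let $\lambda=\log(\mathcal N/\delta)\ge\log2$, so that $\log(2\mathcal N/\delta)\le2\lambda$. Then

$$
\mathcal E\le Cp+\frac{8D_n}{\sqrt n}+16D_n\sqrt{\lambda/n}\le Cp+26D_n\sqrt{\lambda/n}. \qquad ∎
$$

### B.2 Proof of Prop. 3.3

In both examples $z_i=x_i$ is uniform on $\{0,1\}$, $\mathcal Y=\{0\}$, and $\ell(u,y)=|u-y|$. Let $S=\sum_iz_i$. The class consists of the single equivariant predictor $h(G)_i=\mathbf 1_{S>m}$, for a threshold $m=m(n)$. Thus $\mathcal N=c=C=1$, and

$$
R_n(h)=r:=\mathbb P(S>m),\qquad \mathcal E=|\mathbf 1_{S>m}-r| .
$$

In both examples $r$ converges, so $h$ is risk-transferable in the sense of [KV].

**First example.** Take $w_n=0$, $m=\lceil n/2+\tfrac12\sqrt{\beta n\log n}\,\rceil$, and

$$
\mathcal G=\{(A,Z):Z\in\{0,1\}^n,\ S\ne m\}.
$$

A one-node change cannot move $S$ from below $m$ to above $m$. Hence local stability holds with $\Delta=0$, and the three constants of [KV] vanish.

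By Stirling's formula, $\mathbb P(S=j)\asymp n^{-1/2}e^{-2(j-n/2)^2/n}$ uniformly for $|j-n/2|\le n^{0.6}$. Taking $j=m$ gives $p\asymp n^{-(1+\beta)/2}$, so $n^\beta p\to0$. Summing over $m<j\le m+\sqrt n$ gives $r\ge n^{-\beta/2-o(1)}$, while Chebyshev's inequality gives $r\le1/(\beta\log n)$. For large $n$, every outcome therefore satisfies

$$
\mathcal E\ge\min(r,1-r)=r\gg p+n^{-1/2}.
$$

**Second example.** Take $n\ge3$, $m=n/2$ and deterministic edges $a_{ij}=(x_i+x_j)/2$. Let $\mathcal G$ be the support of the model, so that $p=0$.

On $\mathcal G$, the features determine $A$. Conversely, $z_i=a_{ij}+a_{ik}-a_{jk}$ for distinct $i,j,k$. Two good graphs that share either $A$ or $Z$ are therefore equal, and the three constants of [KV] again vanish. However, $r\to1/2$, so $\mathcal E\to1/2$ for every outcome. ∎
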